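# A Short Proof and a Correction of the Observer-based Differentially Private Consensus Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Zong, Wang, Wang and Zhang on differentially private consensus of linear multi-agent systems (MASs) over connected undirected graphs, and corrects its privacy statement. When the observer and disagreement dynamics are stable and the Laplace noise has summable variances, one convolution estimate gives mean square and almost sure consensus together. For prescribed outputs, the messages are an invertible image of an ordinary Laplace mechanism, which gives the exact privacy loss. The original privacy budget follows when the bound on output deviations is counted from time zero. The original statement claims the same budget when that bound is counted from any later time. This claim is shown to be false for every nonzero observer gain, and a budget depending on the starting time is proved instead. The same argument covers the reduced-order observer when adjacent data share the initial estimation error.

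**Index Terms.** Consensus, differential privacy, Laplace noise, multi-agent systems, observers.

## I. Introduction

Agents that seek consensus must exchange messages, and these messages reveal what the agents measure. Noise can hide the measurements, but it also enters the feedback loop. Zong, Wang, Wang and Zhang [1] studied this conflict for linear agents that broadcast noisy observer states. Their main result, [1, Theorem 4], gives conditions for mean square consensus, almost sure consensus and $\epsilon$-differential privacy of the outputs to hold together.

In this paper, we derive the result from two elementary lemmas. One part of it cannot be proved as printed. In [1], adjacent outputs may start to differ at any time $k_0$, while $\epsilon$ does not depend on $k_0$. With vanishing noise and a nonzero observer gain, no such $\epsilon$ exists. We prove the consensus claims in full, obtain the constant of [1] for $k_0=0$, and give a valid constant for each $k_0$.

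### A. State of the Art

The Laplace mechanism was introduced in [2] and developed for signals in [3]. In [4], Huang, Mitra and Dullerud proved privacy of a consensus protocol by pairing executions that have the same messages and whose noises differ by a deterministic sequence. Linear distributed control systems were treated in [5]. Our privacy argument is a form of this pairing idea.

Private observers were studied in [6], [7]. The adjacency relation with an arbitrary starting time appears in [6], where the noise scale is constant and the starting time therefore has no effect. In [8, Remark 5.11], it was observed that for time-varying data the noise must follow the rate at which information enters.

For convergence, [8] handled first-order agents with geometric noise by input-to-state stability, followed by a domination argument for the mean square. The proof in [1], the only earlier proof of this theorem that we know, uses a Jordan form and backward induction for the mean square. It then uses a Lyapunov equation and an almost-supermartingale theorem for almost sure convergence. The later work [9], on first-order agents with delays, also uses Jordan chains and almost supermartingales. We use instead the classical fact that convolution with a summable kernel preserves square summability. Appleby and Lawless [10, Theorem 2] used this fact for stochastic Volterra equations.

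### B. Contributions

The two lemmas below are standard in substance. What we add is the reduction of the theorem to them, and the correction.

- Both kinds of consensus follow from one estimate, with no Jordan form, Lyapunov function or martingale. Under the stability conditions of [1], square summable noise scales suffice, where [1] assumes summable ones.
- A single bijection, independent of the data, removes the network feedback from the privacy problem. This gives an identity for the privacy loss over the infinite horizon.
- The identity yields the budget of [1] for $k_0=0$. It also shows that no finite budget serves all $k_0$ when the noise vanishes and the observer gain is nonzero.

### C. Outline and Notations

Section II states the problem. Section III proves the main result, and Section IV treats the reduced-order observer. Section V gives an example, and Section VI concludes.

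Notations: $\|\cdot\|$ and $\|\cdot\|_1$ are the Euclidean norm and the 1-norm, or the matrix norms they induce. The spectral radius is $\rho(\cdot)$, and $\otimes$ is the Kronecker product. Dropping the agent index denotes the stacked vector, and dropping the time index denotes the whole sequence. Sequence spaces carry the product topology. Empty sums are zero, and $0^0=1$.

## II. Preliminaries and Problem Formulation

Consider a connected undirected graph on $N\ge2$ agents, without self-loops. It has adjacency entries $a_{ij}\in\{0,1\}$, degrees $d_i=\sum_ja_{ij}$ and Laplacian $L_G$. Let $\Lambda=\operatorname{diag}\{\lambda_2,\dots,\lambda_N\}$ list the nonzero eigenvalues of $L_G$, and let the columns of $\Phi$ be corresponding orthonormal eigenvectors. These columns span $\mathbf 1_N^\perp$, and $\Phi^{\mathrm T}L_G=\Lambda\Phi^{\mathrm T}$.

Agent $i$ has state $x_i(k)\in\mathbb R^n$, output $y_i(k)\in\mathbb R^q$ and dynamics

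$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k).\tag{1}$$

From an estimate $\hat x_i(k)$ of its state, it forms the message and the control

$$\theta_i(k)=\hat x_i(k)+\eta_i(k),\qquad u_i(k)=K\sum_ja_{ij}\big(\theta_j(k)-\hat x_i(k)\big).\tag{2}$$

The noise coordinates are independent over all agents, times and components. Each coordinate of $\eta_i(k)$ has the Laplace density $e^{-|t|/b}/(2b)$ with scale $b=b_i(k)>0$. Thus $E\|\eta_i(k)\|^2=2n\,b_i(k)^2$. Initial values are deterministic.

**Definition 1 (Consensus).** Mean square (respectively, almost sure) consensus holds if $x_i(k)-x_j(k)$ and $e_i(k)=x_i(k)-\hat x_i(k)$ tend to zero in mean square (respectively, almost surely), for all $i,j$ and all initial values.

For privacy, as in [1], the outputs are regarded as a prescribed sequence fed to the observers, and $\hat x(0)$ is fixed. The observers and (2) then determine $\theta$ from $y$ and $\eta$. We write $\theta'$ for the messages produced by another sequence $y'$, and put $\Delta=y-y'$.

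**Definition 2 (Adjacency).** Fix $m>0$ and a positive function $h$. The sequences $y,y'$ are adjacent with onset $k_0\ge0$ if, for some agent $i_0$, we have $\Delta_i=0$ for $i\ne i_0$ and

$$\Delta_{i_0}(k)=0\quad(k<k_0),\qquad \|\Delta_{i_0}(k)\|_1\le m\,h(k-k_0)\quad(k\ge k_0).$$

**Definition 3 (Differential privacy).** The privacy loss $D(\theta,\theta')$ is the least $\epsilon\ge0$ such that

$$\mathbb P\{\theta\in O\}\le e^{\epsilon}\,\mathbb P\{\theta'\in O\}\tag{3}$$

for all Borel sets $O$ of message sequences. It is $\infty$ if there is no such $\epsilon$. The protocol is $\epsilon$-differentially private for onset $k_0$ if $D(\theta,\theta')\le\epsilon$ for all $y,y'$ adjacent with that onset.

The definition in [1] asks for one $\epsilon$ that serves all onsets.

## III. Differentially Private Consensus Based on the Full-order Observer

In this section, the estimates are generated by

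$$\hat x_i(k+1)=A\hat x_i(k)+Bu_i(k)+L\big(y_i(k)-C\hat x_i(k)\big).\tag{4}$$

### A. Consensus

Let $\mathcal H$ denote the random vector sequences $z$, of any fixed dimension, with

$$\|z\|_{\mathcal H}^2=\sum_{k\ge0}E\|z(k)\|^2<\infty .$$

This is an $L^2$ norm, so $\mathcal H$ is closed under sums and under multiplication by constant matrices.

**Lemma 1.**

(i) If $z\in\mathcal H$, then $z(k)\to0$ in mean square and almost surely.

(ii) If $z(k+1)=Fz(k)+\nu(k)$ with $\rho(F)<1$, $z(0)$ deterministic and $\nu\in\mathcal H$, then $z\in\mathcal H$.

*Proof.* (i) The series $\sum_kE\|z(k)\|^2$ converges. So does $\sum_k\|z(k)\|^2$, almost surely, because its expectation is finite. The terms of both series therefore tend to zero.

(ii) Put $\tilde\nu=(z(0),\nu(0),\nu(1),\dots)\in\mathcal H$, so that $z(k)=\sum_{t=0}^kF^t\tilde\nu(k-t)$. Delaying a sequence does not change its norm, so the triangle inequality gives

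$$\|z\|_{\mathcal H}\le\|\tilde\nu\|_{\mathcal H}\sum_{t\ge0}\|F^t\|.$$

The series converges because $\|F^t\|^{1/t}\to\rho(F)<1$. ∎

**Theorem 1.** Suppose that

$$\rho(A-LC)<1,\qquad\rho(I_{N-1}\otimes A-\Lambda\otimes BK)<1,\qquad\sum_{i,k}b_i(k)^2<\infty.\tag{5}$$

Then the MAS (1), (2), (4) achieves mean square and almost sure consensus.

*Proof.* We have $\eta_i\in\mathcal H$ by (5). Since $e_i(k+1)=(A-LC)e_i(k)$, Lemma 1(ii) gives $e_i\in\mathcal H$. Substituting $\hat x_i=x_i-e_i$ in (2) yields

$$x(k+1)=(I_N\otimes A-L_G\otimes BK)x(k)+\nu(k),\qquad \nu_i=BK\sum_ja_{ij}(\eta_j-e_j+e_i)\in\mathcal H.$$

Hence $\xi=(\Phi^{\mathrm T}\otimes I_n)x$ satisfies

$$\xi(k+1)=(I_{N-1}\otimes A-\Lambda\otimes BK)\xi(k)+(\Phi^{\mathrm T}\otimes I_n)\nu(k),$$

and $\xi\in\mathcal H$ by Lemma 1(ii). The columns of $\Phi$ span $\mathbf 1_N^\perp$, so each $x_i-x_j$ is a constant matrix times $\xi$. Lemma 1(i), applied to $x_i-x_j$ and $e_i$, completes the proof. ∎

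### B. Differential privacy

Call a linear map $R$ on sequences *strictly causal* if $(R\theta)(k)$ depends only on $\theta(0),\dots,\theta(k-1)$. The next lemma says that such feedback has no effect on privacy.

**Lemma 2.** Let $R$ be strictly causal, let $s,s'$ be deterministic sequences, and suppose that

$$\theta=s+R\theta+\eta,\qquad\theta'=s'+R\theta'+\eta.$$

Then

$$D(\theta,\theta')=\sigma:=\sum_{i}\sum_{k\ge0}\frac{\|s_i(k)-s_i'(k)\|_1}{b_i(k)}.$$

*Proof.* Forward substitution shows that $I-R$ is a bijection, continuous in both directions. Applying it to both $\theta$ and $\theta'$ leaves $D$ unchanged, so we may assume $R=0$.

Let $f_T,f_T'$ be the densities of $s+\eta$ and $s'+\eta$ up to time $T$, and let $\sigma_T$ be the part of $\sigma$ with $k\le T$. By the triangle inequality,

$$\ln\frac{f_T(\zeta)}{f'_T(\zeta)}=\sum_i\sum_{k\le T}\frac{\|\zeta_i(k)-s'_i(k)\|_1-\|\zeta_i(k)-s_i(k)\|_1}{b_i(k)}\le\sigma_T.\tag{6}$$

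If $\sigma<\infty$, integrating (6) gives (3) with $\epsilon=\sigma$ for every Borel set that depends on finitely many times. These sets form an algebra generating the Borel sets, and (3) survives increasing unions and decreasing intersections. By the monotone class theorem, a family that contains an algebra and is closed under these two operations contains the generated $\sigma$-algebra [11, Theorem 3.4]. Hence $D\le\sigma$.

Equality holds in (6) when each coordinate of $\zeta-s$ has the sign of the corresponding coordinate of $s-s'$, wherever the latter is nonzero. This set has positive probability, so $D\ge\sigma_T$ for every $T$. ∎

Put $F_i=A-LC-d_iBK$, $l_i=\|F_i\|_1$, and

$$\epsilon(k_0)=m\|L\|_1\max_{1\le i\le N}\sum_{k\ge1}\frac{\sum_{t=0}^{k-1}l_i^{\,k-1-t}h(t)}{b_i(k+k_0)}.\tag{7}$$

**Theorem 2.** Under (2) and (4), any two output sequences satisfy

$$D(\theta,\theta')=\sum_i\sum_{k\ge1}\frac1{b_i(k)}\Big\|\sum_{t=0}^{k-1}F_i^{\,k-1-t}L\Delta_i(t)\Big\|_1.\tag{8}$$

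In particular, if $\epsilon(k_0)<\infty$, the protocol is $\epsilon(k_0)$-differentially private for onset $k_0$.

*Proof.* By (2) and (4),

$$\hat x_i(k+1)=F_i\hat x_i(k)+Ly_i(k)+BK\sum_ja_{ij}\theta_j(k).$$

Solving this recursion gives $\hat x=s+R\theta$, where

$$s_i(k)=F_i^k\hat x_i(0)+\sum_{t<k}F_i^{\,k-1-t}Ly_i(t),\qquad(R\theta)_i(k)=\sum_{t<k}F_i^{\,k-1-t}BK\sum_ja_{ij}\theta_j(t).$$

The map $R$ is strictly causal and does not depend on $y$. Since $\theta=\hat x+\eta$, Lemma 2 gives (8).

For a pair adjacent with onset $k_0$, only $i=i_0$ and $t\ge k_0$ contribute. Shift $k$ and $t$ by $k_0$ and bound each product by the product of the norms. This gives $D(\theta,\theta')\le\epsilon(k_0)$. ∎

### C. Differentially private consensus

Theorems 1 and 2 together are the main result.

**Theorem 3.** Suppose that (5) holds and that $\epsilon(k_0)<\infty$ for a given $k_0\ge0$. Then the MAS (1), (2), (4) achieves mean square and almost sure consensus, and the protocol is $\epsilon(k_0)$-differentially private for onset $k_0$.

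**Remark 1.** The hypotheses of [1, Theorem 4] are the two spectral conditions in (5), $b_i(k)=c_ip_i(k)$ with $\sum_kp_i(k)<\infty$, and $\epsilon(0)<\infty$. They imply (5), and the budget stated there is exactly $\epsilon(0)$. Theorem 3 therefore gives that theorem for $k_0=0$. It also gives it for all $k_0$ at once if the bound $mh(k-k_0)$ is replaced by $mh(k)$, since every such pair is adjacent with onset zero.

The dependence on the onset cannot be removed.

**Proposition 1.** If $L\ne0$ and $b_i(k)\to0$ for some $i$, then no finite $\epsilon$ makes the protocol $\epsilon$-differentially private for all onsets.

*Proof.* Choose $\gamma$ with $\|\gamma\|_1=1$ and $\|L\gamma\|_1=\|L\|_1$. Let $\Delta_i(k_0)=mh(0)\gamma$, and let all other values of $\Delta$ vanish. The pair is adjacent with onset $k_0$. The term $k=k_0+1$ of (8) gives

$$D(\theta,\theta')\ge\frac{mh(0)\|L\|_1}{b_i(k_0+1)},$$

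which tends to infinity with $k_0$. ∎

**Remark 2.** If $L=0$, the loss (8) is zero. So, under its own hypotheses, the privacy claim of [1, Theorem 4] holds for all onsets exactly when $L=0$. The step that fails, in the proof of [1, Theorem 3], is

$$\sum_{t=k_0}^{k-1}l_i^{\,k-1-t}h(t-k_0)\le\sum_{t=0}^{k-1}l_i^{\,k-1-t}h(t).$$

At $k=k_0+1$ the left side is $h(0)$. The right side tends to zero with $k_0$ whenever $l_i<1$ and $h(t)\to0$.

**Corollary 1.** Assume the two spectral conditions in (5). Let $h(k)=\alpha^k$ with $\alpha>0$, and $b_i(k)=c_ig_i^k$ with $\max\{l_i,\alpha\}<g_i<1$. Then Theorem 3 applies for every $k_0$, with

$$\epsilon(k_0)=\max_{1\le i\le N}\frac{m\|L\|_1\,g_i^{\,1-k_0}}{c_i(g_i-l_i)(g_i-\alpha)}.$$

*Proof.* The scales are square summable, and the double sum in (7) factors as $c_i^{-1}g_i^{-k_0-1}\sum_{j\ge0}(l_i/g_i)^j\sum_{t\ge0}(\alpha/g_i)^t$. ∎

## IV. Differentially Private Consensus Based on the Reduced-order Observer

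The same two lemmas give the reduced-order result [1, Theorem 9], with the same correction. As in [1], take coordinates in which

$$x_i=\begin{bmatrix}\bar x_i\\y_i\end{bmatrix},\qquad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad K=\begin{bmatrix}K_1&K_2\end{bmatrix}.$$

The unmeasured state and its estimate $z_i$ obey

$$\begin{aligned}\bar x_i(k+1)&=A_{11}\bar x_i(k)+A_{12}y_i(k)+B_1u_i(k),\\ z_i(k+1)&=A_{11}z_i(k)+A_{12}y_i(k)+B_1u_i(k)+\bar L\big(\bar y_i(k)-A_{21}z_i(k)\big),\end{aligned}\tag{9}$$

where $\bar y_i=A_{21}\bar x_i$. In (2), the estimate $\hat x_i$ is $z_i$ stacked on $y_i$.

For privacy, (9) is driven by the prescribed outputs, and both $z(0)$ and $\bar x(0)$ are the same for $y$ and $y'$. The proof of [1, Theorem 8] uses this model when it equates the two estimation errors. Put

$$V_i=A_{11}-d_iB_1K_1,\qquad W_i=A_{12}-d_iB_1K_2,$$

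$$\bar\epsilon(k_0)=m\max_{1\le i\le N}\sum_{k\ge0}\frac{h(k)+\|W_i\|_1\sum_{t=0}^{k-1}\|V_i\|_1^{\,k-1-t}h(t)}{b_i(k+k_0)}.$$

**Theorem 4.** Suppose that (5) holds with $A_{11}-\bar LA_{21}$ in place of $A-LC$. Then the MAS (1), (2), (9) achieves mean square and almost sure consensus. In the privacy model just described, the protocol is $\bar\epsilon(k_0)$-differentially private for onset $k_0$ whenever $\bar\epsilon(k_0)<\infty$, and no finite budget serves all onsets.

*Proof.* By (9), the error $\bar e_i=\bar x_i-z_i$ satisfies $\bar e_i(k)=(A_{11}-\bar LA_{21})^k\bar e_i(0)$. Hence $e_i\in\mathcal H$, which is the only property of the observer used in the proof of Theorem 1. Consensus follows.

The sequence $\bar e_i$ is deterministic and does not depend on $y$. Moreover,

$$z_i(k+1)=V_iz_i(k)+W_iy_i(k)+\bar LA_{21}\bar e_i(k)+B_1K\sum_ja_{ij}\theta_j(k).$$

Solving this recursion gives $\hat x=s+R\theta$ as before, and Lemma 2 yields

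$$D(\theta,\theta')=\sum_i\sum_{k\ge0}\frac1{b_i(k)}\Big(\|\Delta_i(k)\|_1+\Big\|\sum_{t<k}V_i^{\,k-1-t}W_i\Delta_i(t)\Big\|_1\Big).$$

For a pair adjacent with onset $k_0$, shifting the indices bounds this by $\bar\epsilon(k_0)$. A single deviation of size $mh(0)$ at time $k_0$ gives $D(\theta,\theta')\ge mh(0)/b_i(k_0)$, which is unbounded in $k_0$. ∎

**Remark 3.** The constant $\bar\epsilon(0)$ is the one in [1, Theorem 9]. If $\bar y_i(k)$ is instead recomputed from the prescribed outputs as $y_i(k+1)-A_{22}y_i(k)-B_2u_i(k)$, the loss can depend on $\bar L$. We do not claim the budget $\bar\epsilon(k_0)$ for that model.

## V. Example

The following example confirms the correction without using Lemma 2. Take two scalar agents joined by an edge, with

$$A=B=C=1,\qquad K=L=\tfrac12,\qquad m=1,\qquad h(k)=4^{-k},\qquad b_i(k)=2^{-k}.$$

Then $A-LC=\frac12$, $A-\lambda_2BK=0$ and $l_i=0$. All hypotheses of [1, Theorem 4] hold, with $\epsilon(0)=2$. The messages obey

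$$\theta_1(k+1)=\tfrac12y_1(k)+\tfrac12\theta_2(k)+\eta_1(k+1),$$

and symmetrically for Agent 2.

Let $\hat x(0)=0$ and $y=0$. Then $\theta_1(k)$ is a sum of $k+1$ independent Laplace variables of scale $2^{-k}$, so its variance is $2(k+1)4^{-k}$. Let $y'$ vanish except for $y_1'(k_0)=1$. This pair is adjacent with onset $k_0$, and $\theta_1'(k_0+1)=\theta_1(k_0+1)+\frac12$. By Chebyshev's inequality, as $k_0\to\infty$,

$$\mathbb P\{\theta_1(k_0+1)<\tfrac14\}\to1,\qquad\mathbb P\{\theta_1'(k_0+1)<\tfrac14\}\to0.$$

So a single message violates (3), for any fixed $\epsilon$, once $k_0$ is large. By (8), the exact loss for this pair is $2^{k_0}$, which exceeds $\epsilon(0)$ already at $k_0=2$.

## VI. Concluding Remarks

The theorem of [1] rests on two facts: stable linear systems preserve square summability, and strictly causal linear feedback does not change the privacy loss. They give its consensus claims under a weaker noise condition, and its privacy budget for onset zero. For later onsets the budget $\epsilon(k_0)$ applies, and with vanishing noise and a nonzero observer gain no finite budget covers them all. Protecting arbitrarily late deviations while keeping exact consensus calls for a different protocol or a different adjacency relation.
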